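# Hiring Under Uncertainty with a Hard Budget: An Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

In the knapsack hiring problem, a firm makes at most $t$ irrevocable offers, one at a time. Candidates accept independently with known probabilities, and the salaries of those hired must fit within a budget $B$. Purohit, Gollapudi and Raghavan introduced the problem and gave a 10-approximation. We compute a policy that earns a $1-\varepsilon$ fraction of the optimal adaptive value and never exceeds the budget or the deadline. The running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length, with salaries written in binary. With doubly exponential dependence on $\mathrm{poly}(1/\varepsilon)$, the result extends to a firm that chooses each candidate's single offer from a finite menu. With menus and two budgets, we show that the optimal value is NP-hard to approximate within some constant factor.

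## 1 Introduction

A firm that has finished interviewing must still decide who gets an offer, when, and at what salary. Offers can be declined, each answer takes time, and promised money cannot be taken back. Purohit, Gollapudi and Raghavan (2019) modelled this as *hiring under uncertainty*. Their most general sequential model is *knapsack hiring*, in which candidates have different salaries and the firm has a fixed budget.

Much is now understood about equal salaries. For unequal salaries and a hard budget, to our knowledge only constant factors were known. The known approximation schemes for adaptive stochastic knapsack round sizes to a grid, and pay for this by spending up to $(1+\varepsilon)B$. This paper shows that a firm can hire almost optimally without overspending.

Formally, there are $n$ candidates, a budget $B$ and a deadline $t$. Candidate $i$ has an explicitly listed *menu* $A_i$ of possible offers. Offer $a$ has a value $v_a$, a salary $s_a$ and an acceptance probability $p_a$, all nonnegative rationals written in binary.

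In each of at most $t$ steps, the firm picks a candidate it has not yet approached and makes one offer from that candidate's menu. The salary must fit in the remaining budget. The offer is accepted with probability $p_a$, independently of the past, in which case the firm gains $v_a$ and pays $s_a$. Let $\mathsf{opt}$ be the largest expected total value of an adaptive policy. Knapsack hiring is the case in which every menu has one offer.

### 1.1 Our Contributions

**Theorem 1.** *Given an instance $I$ and $\varepsilon\in(0,1)$, one can compute in time $f(\varepsilon)\,|I|^{O(1)}$ a randomized policy of expected value at least $(1-\varepsilon)\,\mathsf{opt}$, and an estimate of $\mathsf{opt}$ within a factor $1\pm\varepsilon$. On every run, the policy spends at most $B$ and makes at most $t$ offers. For knapsack hiring $f(\varepsilon)=2^{\mathrm{poly}(1/\varepsilon)}$, and for general menus $f(\varepsilon)=2^{2^{\mathrm{poly}(1/\varepsilon)}}$.*

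- In Section 3, we show that all hires of small *value*, whatever their salaries, can be postponed to a final phase. A constant number of dual prices describes that phase.
- In Section 4, we reduce the remaining problem to one whose number of items depends only on $\varepsilon$. The main step rounds salaries *up*, to constantly many levels taken from the instance, with little loss.
- In Section 5, we show that Theorem 1 for menus does not extend to two budgets unless P = NP.

Menus capture several other problems. In each of the following, the distributions are independent with explicit finite supports, and each agent is approached at most once. Theorem 1 then gives an approximation scheme against the best adaptive sequential policy, with exact capacity and an optional deadline.

- **Buying at posted prices under a budget.** Offering price $s$ to a seller of known value $v_i$ is the offer $(v,s,p)=(v_i,\,s,\,\Pr[\text{cost}_i\le s])$.
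- **Selling capacity at posted prices.** Asking price $r$ from a buyer of known size $s_i$ is the offer $(r,\,s_i,\,\Pr[\text{value}_i\ge r])$.
- **Interviewing with immediate decisions.** Salaries are known, and an interview reveals a value $V_i\ge0$. An optimal policy accepts when $V_i$ reaches a state-dependent threshold $\theta$. This is the offer $(\mathbb E[V_i\mid V_i\ge\theta],\,s_i,\,\Pr[V_i\ge\theta])$.

### 1.2 Related Work

For $k$ positions with equal salaries, Purohit et al. (2019) obtain half the optimum, and Epstein and Ma (2024) obtain a fraction $1-e^{-k}k^k/k!$. A preprint of Segev and Stein (2026), which we cite from memory, gives an approximation scheme for that case. Schemes are also known for multi-unit posted pricing (Chakraborty et al., 2010) and for free-order prophet and probing problems (Segev and Singla, 2021). The framework of Fu, Li and Xu (2018) handles deadlines but needs a constant number of system states, whereas a remaining budget can take exponentially many values. We follow them in treating thresholds as actions.

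Dean, Goemans and Vondrák (2008) introduced adaptive stochastic knapsack. With exact capacity, the best published factor we know for the general problem is $2+\varepsilon$; see Ma (2014), and Barak and Talgam-Cohen (2026) for a recent account. Bhalgat, Goel and Khanna (2011) and Li and Yuan (2013) obtain schemes using capacity $(1+\varepsilon)B$ and time $n^{g(\varepsilon)}$. Li and Yuan also treat online selection under a knapsack constraint. These works allow arbitrary size distributions, while an offer in our model costs either its salary or nothing. Balkanski and Hartline (2016) study posted prices under a hard budget, with guarantees that approach optimality for additive values in large markets.

Our bundles adapt the blocks of Bhalgat et al. and the Poisson approximation of Li and Yuan. Our salary groups resemble the linear grouping of Fernandez de la Vega and Lueker (1981). Exploiting the monotonicity of a value function in one resource is familiar from Halman et al. (2014).

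## 2 Preliminaries: Why is money harder than time?

**Example 1.** Let $B=1$ and $t=2$. Two candidates of value 1 always accept. Their salaries are $x$ and $1-x+z$, where $0<x<1$ and $0\le z\le x$. The optimum is 2 if $z=0$, and 1 otherwise.

The optimum is thus discontinuous in the salaries, and no grid fixed in advance will do. The deadline behaves better. A policy *fakes* an offer by tossing a coin with the same acceptance probability and proceeding as if the result were the candidate's answer.

**Lemma 2.** *Let $T\ge t$. A policy with at most $T$ offers and expected value $X$ yields a policy with at most $t$ offers and expected value at least $Xt/T$.*

*Proof.* Choose $t$ of the $\lfloor T\rfloor$ steps uniformly at random. Simulate the policy, making the offers at those steps and faking the rest. The simulated run is independent of the choice, so each of its hires is real with probability $t/\lfloor T\rfloor$. ∎

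Discard offers with $s_a>B$ or $p_av_a=0$. We may assume that some offer remains and that $1\le t\le n$. For a set $A$ of offers, define

$$
\mathsf{LP}(A;z,b,\tau)=\max_{y\ge0}\Big\{\sum_{a\in A}p_av_ay_a:\ \sum_{a\in A} p_as_ay_a\le b,\ \ \sum_{a\in A}y_a\le\tau,\ \sum_{a\in A\cap A_i}y_a\le z_i\ \ \forall i\Big\}.
$$

Scale the values so that $\mathsf{LP}(\text{all offers};\mathbf 1,B,t)=1$.

**Lemma 3.** *We have $1/32\le\mathsf{opt}\le1$. Every policy with at most $2t$ offers has expected value at most 2.*

The proof is standard and appears in Appendix A. In particular, $p_av_a\le1$ for every offer, and it suffices to achieve additive error $O(\varepsilon)$. From now on, $1/\varepsilon$ is an integer larger than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants.

## 3 Minor Offers: How to postpone hires of small value?

Call an offer *minor* if $v_a\le\varepsilon^7$, and *major* otherwise. A menu may contain both kinds. Our policy will make all its major offers first.

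### 3.1 Pricing the leftover resources

A *state* $(S,b,\tau)$ consists of the set $S$ of unapproached candidates, the remaining budget $b\in[0,B]$, and the remaining time $\tau\in[0,2t]$, which need not be an integer. Put

$$
\Phi(S,b,\tau)=\mathsf{LP}(\text{minor offers};\ \mathbf 1_S+\varepsilon\mathbf 1,\ b,\ \tau+\varepsilon t).
$$

Dividing a feasible solution by 3 shows that $\Phi\le3$. For prices $\nu=(\lambda,\mu)\ge0$, let

$$
u_i(\nu)=\max\Big\{0,\ \max_{a\in A_i\text{ minor}}\big(p_a(v_a-\lambda s_a)-\mu\big)\Big\},\qquad U(\nu)=\sum_{i=1}^nu_i(\nu).
$$

By duality, $\Phi=\min_\nu D_\nu$, where

$$
D_\nu(S,b,\tau)=\lambda b+\mu(\tau+\varepsilon t)+\varepsilon U(\nu)+\sum_{i\in S}u_i(\nu).
$$

The two $\varepsilon$ terms allow one small set of prices to serve every state, however small $b$ is.

**Lemma 4.** *In polynomial time one can find a set $\mathcal N$ of at most $\varepsilon^{-5}$ price pairs, each with $U(\nu)\le3/\varepsilon$, such that $\Psi:=\min_{\nu\in\mathcal N}D_\nu$ satisfies $\Phi\le\Psi\le\Phi+5\varepsilon$ in every state.*

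*Proof.* For integers $0\le j,k\le3/\varepsilon^2$, set $\mu=k\varepsilon/t$. Include the pair $(\lambda,\mu)$ with the least $\lambda\ge0$ satisfying $U(\lambda,\mu)\le j\varepsilon$, if there is one. A linear program finds it.

Fix a state and optimal prices $(\lambda,\mu)$. Since $\Phi\le3$, we have $\mu\le3/(\varepsilon t)$ and $U\le3/\varepsilon$. Round $\mu$ up to a multiple of $\varepsilon/t$. This increases no $u_i$ and adds at most $3\varepsilon$ to $D$. Next take $j=\lceil U(\lambda,\mu)/\varepsilon\rceil$ and lower $\lambda$ to the corresponding member of $\mathcal N$. Each $u_i$ can only increase, and the total increase is at most $\varepsilon$. This adds at most $2\varepsilon$ to $D$. ∎

The function $\Psi$ lies in $[0,4]$ and is nondecreasing in all three arguments. Removing $i$ from $S$ lowers it by at most $\bar u_i:=\sum_{\nu\in\mathcal N}u_i(\nu)$, and

$$
\sum_i\bar u_i\le\varepsilon^{-7}.\tag{1}
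$$

### 3.2 The first-phase game

In the game $\mathcal G_0$ with horizon $T\le2t$, a policy starts in state $([n],B,T)$ and makes only major offers. It may stop at any time. Its *payoff* is the value of its hires plus the *bonus* $\Psi$ of its final state. Write $\mathsf{opt}(\mathcal G_0,T)$ for the best expected payoff.

**Lemma 5.** $\mathsf{opt}(\mathcal G_0,t)\ge\mathsf{opt}-\varepsilon$.

*Proof.* Simulate an optimal policy for the original instance, faking its minor offers. Let $(S,b,\tau)$ be the final state of the game. Let $A$ be the set of faked offers, let $X_a$ indicate acceptance, and put $Y=\sum_{a\in A}X_av_a$. The offers in $A$ go to distinct members of $S$. There are at most $\tau$ of them, and the accepted ones cost at most $b$ in total.

Fix $\nu=(\lambda,\mu)\in\mathcal N$ and let $c_a=(v_a-\lambda s_a)^+$. For minor $a\in A_i$ we have $v_a\le\lambda s_a+c_a$ and $p_ac_a\le u_i(\nu)+\mu$. Hence on every run

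$$
Y\le D_\nu(S,b,\tau)+M_\nu,\qquad\text{where } M_\nu=\sum_{a\in A}(X_a-p_a)c_a.
$$

The variable $M_\nu$ is a sum of martingale differences, so

$$
\mathbb E M_\nu^2\le\mathbb E\sum_{a\in A}p_ac_a^2\le\varepsilon^7\,\mathbb E\sum_{a\in A}p_av_a\le\varepsilon^7.
$$

Therefore $\mathbb E\max_\nu|M_\nu|\le(|\mathcal N|\varepsilon^7)^{1/2}\le\varepsilon$. Taking the minimizing $\nu$ on each run gives $\mathbb EY\le\mathbb E\Psi(S,b,\tau)+\varepsilon$. ∎

Conversely, the bonus can really be earned.

> **Procedure 1: TwoPhase($\pi$)**
> 1. Reserve each candidate independently with probability $\varepsilon$.
> 2. Simulate the game policy $\pi$, faking offers to reserved candidates. Let $(S,b,\tau)$ be the simulated final state, and set $\sigma=\tau+\varepsilon t$.
> 3. Take an optimal solution $y$ for $\Phi(S,b,\tau)$. Set $y_a=0$ whenever $s_a>\varepsilon^3b$, then multiply $y$ by $1-2\varepsilon$.
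> 4. Independently for each candidate $i$, select at most one offer. Select $a\in A_i$ with probability $y_a$ if $i\in S$, and with probability $y_a/\varepsilon$ if $i\notin S$ is reserved.
> 5. Make the selected offers in a fixed order, skipping any that could take this phase beyond budget $b$ or $\sigma$ offers.

**Lemma 6.** *Suppose $\pi$ has expected payoff $P$ in $\mathcal G_0$ with horizon $T\le2t$. Then Procedure 1 respects the budget, makes at most $T+\varepsilon t$ offers, and has expected value at least $P-O(\varepsilon)$.*

*Proof.* The constraints of $\Phi$ ensure that each candidate's probabilities in step 4 sum to at most 1. The bounds on spending and offers hold by construction. The simulated run is independent of the reserve, so step 2 earns a $1-\varepsilon$ fraction of the expected value of $\pi$'s hires.

Now condition on that run. If $\sigma\le\varepsilon^{-3}$, then $\Phi\le\varepsilon^4$ and the bonus is $O(\varepsilon)$. So assume $\sigma>\varepsilon^{-3}$. The offers removed in step 3 have $\sum p_ay_a\le\varepsilon^{-3}$, and thus contribute at most $\varepsilon^4$ to $\Phi$. Averaging over the reserve, the selections are independent across candidates, with marginals $y_a$.

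Fix a candidate and consider the offers selected for the others. Their number has mean at most $(1-2\varepsilon)\sigma$ and variance at most $\sigma$. The total salary of those that would be accepted has mean at most $(1-2\varepsilon)b$ and variance at most $\varepsilon^3b^2$. By Chebyshev's inequality, with probability at least $1-2\varepsilon$ these two quantities are at most $(1-\varepsilon)\sigma$ and $(1-\varepsilon)b$.

On that event the fixed candidate's selected offer is made. The event is independent of this candidate's selection and answer. So step 5 earns at least $(1-2\varepsilon)^2(\Phi-\varepsilon^4)\ge\Psi-O(\varepsilon)$ in expectation. ∎

## 4 Major Offers: How to reduce the game to constant size?

We construct games $\mathcal G_1,\dots,\mathcal G_4$ by changing the major offers. The bonus $\Psi$ stays fixed.

Call $\mathcal G'$ *weaker* than $\mathcal G$ if, from any state, every policy for $\mathcal G'$ can be efficiently simulated in $\mathcal G$ with at least the same expected value of hires and a final state that is at least as large in each component. Each of our games will be weaker than the previous one. By Lemma 3, from any state of a game weaker than $\mathcal G_0$,

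$$
\mathbb E[\text{value of hires}]\le2\qquad\text{and}\qquad\mathbb E[\text{payoff}]\le6.\tag{2}
$$

An offer $a$ can *stand in* for an offer $a'$ to the same candidate whenever $s_a\le s_{a'}$:

- If $p_a\ge p_{a'}$, make $a$ with probability $p_{a'}/p_a$, and otherwise report a rejection.
- If $p_a<p_{a'}$, make $a$. After a rejection, report an acceptance with probability $(p_{a'}-p_a)/(1-p_a)$.

The reported answer has the law of $a'$, and the real state is no worse than the simulated one. The expected value earned is $\min(p_a,p_{a'})\,v_a$.

### 4.1 Rounding values and probabilities

Obtain $\mathcal G_1$ in four steps.

1. *Cap* each offer with $v_a>1/\varepsilon$: give it value $1/\varepsilon$ and probability $p'_a=\varepsilon p_av_a$.
2. Delete offers with probability below $\varepsilon^2/t$.
3. Round values and probabilities down to integer powers of $1+\varepsilon$.
4. Among a candidate's offers with the same value and probability, keep one of least salary.

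The original offers stand in for the new ones without loss, so $\mathcal G_1$ is weaker than $\mathcal G_0$.

**Lemma 7.** $\mathsf{opt}(\mathcal G_1,t)\ge\mathsf{opt}(\mathcal G_0,t)-O(\varepsilon)$.

*Proof.* For step 1, follow an optimal policy of $\mathcal G_0$, but stop when a capped offer is accepted. Consider a state of optimal payoff $V$ in which that policy makes an offer $a$ with $v_a>1/\varepsilon$. Let $V'$ be the optimal payoff after a rejection. Monotonicity in the budget gives $V\le p_av_a+V'$. The capped offer, followed by payoff $V'$ on rejection, yields at least

$$
p'_a/\varepsilon+(1-p'_a)V'\ge V-6p'_a.
$$

By backward induction the loss is at most $6\,\mathbb E\sum p'_a$, summed over the capped offers made. By (2), this is at most $12\varepsilon$.

Faking the offers deleted in step 2 loses at most $t\cdot(\varepsilon^2/t)/\varepsilon=\varepsilon$. Using stand-ins, step 3 loses an $O(\varepsilon)$ fraction of the value of hires, and step 4 loses nothing. ∎

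All values now lie in $[\varepsilon^7/2,\,1/\varepsilon]$, and at most $\varepsilon^{-2}$ distinct values occur. By (2), the expected number of hires is at most $4\varepsilon^{-7}$. Set $K=\varepsilon^{-8}$. Markov's inequality and (2) give the following, in this game and all later ones:

$$
\text{stopping after }K\text{ hires loses at most }24\varepsilon.\tag{3}
$$

### 4.2 Bounding the total probability

Call an offer *likely* if its probability is at least $\varepsilon^{-12}/t$, and *unlikely* otherwise. Divide the likely offers into *classes* by value, and the unlikely offers by value and probability. There are at most $\varepsilon^{-4}$ classes, since the values and the unlikely probabilities each take $O(\varepsilon^{-1}\log(1/\varepsilon))$ levels.

Sort each class by increasing salary. Keep the shortest prefix whose probabilities sum to at least $\varepsilon^{-30}$, or the whole class if there is no such prefix. This defines $\mathcal G_2$.

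Let the *weight* $w_i$ be $\bar u_i$ plus the sum of the probabilities of $i$'s kept offers, and write $w(Q)=\sum_{i\in Q}w_i$. By (1),

$$
\sum_iw_i\le W:=\varepsilon^{-35}.
$$

**Lemma 8.** $\mathsf{opt}(\mathcal G_2,(1+\varepsilon)t)\ge\mathsf{opt}(\mathcal G_1,t)-O(\varepsilon)$.

*Proof.* By (3), take a policy $\pi$ for $\mathcal G_1$ that makes at most $K$ hires and is within $O(\varepsilon)$ of optimal.

Give each class $c$ a reserve $R_c$. Each candidate independently joins at most one reserve, joining each with probability $\varepsilon^{12}$. A candidate is thus reserved with probability at most $\varepsilon^8$. For every class $c$ that lost offers, form a *list*. It contains the most probable kept offer in $c$ of each member of $R_c$ who has one. No offer on the list costs more than a deleted offer of $c$.

Imagine the answers on the lists of likely classes drawn in advance. Let $\mathcal E$ be the event that:

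1. every list of an unlikely class has at least $t$ offers;
2. every list of a likely class has at least $K$ acceptances; and
3. the lists of likely classes, each cut at its $K$-th acceptance, have total length at most $\varepsilon t$.

We claim $\Pr[\mathcal E]\ge1-O(\varepsilon)$. An unlikely class that lost offers keeps at least $\varepsilon^{-18}t$ offers, to distinct candidates. Its list therefore has expected length at least $\varepsilon^{-6}t$. In a likely class, a candidate's probabilities are distinct powers of $1+\varepsilon$, so they sum to at most $2/\varepsilon$ times the largest. Its list therefore has at least $\varepsilon^{-17}/2$ acceptances in expectation. A sum of independent indicators with mean $m$ is below $m/2$ with probability at most $4/m$. A union bound now handles conditions 1 and 2.

For condition 3, the expected sum of probabilities on a cut list equals its expected number of acceptances, which is at most $K$. Its expected length is thus at most $K\varepsilon^{12}t=\varepsilon^4t$. There are at most $\varepsilon^{-2}$ such lists, so Markov's inequality proves the claim.

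If condition 1 fails, stop at once. Otherwise simulate $\pi$ as follows.

- Make a kept offer if its candidate is not reserved, and fake it otherwise.
- Replace a deleted unlikely offer by the next offer on its class's list.
- Fake a deleted likely offer. If it is accepted, record a debt in its class.

When $\pi$ stops, repay each debt by proceeding along its class's list until someone accepts, using at most $\varepsilon t$ extra offers in total. These offers fit, because the salaries of the faked hires are unspent.

Condition on any reserves and predrawn answers satisfying $\mathcal E$. The simulated run has the law of $\pi$. Each of its hires is matched by a real hire of equal value and no larger salary, except for kept offers to reserved candidates. At least as much time and budget remain as for $\pi$, and every additional candidate used is reserved.

The expected loss is therefore at most $6\Pr[\mathcal E^c]+2\varepsilon^8+\varepsilon^8\sum_i\bar u_i=O(\varepsilon)$. ∎

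### 4.3 Rounding salaries up

Let $\delta=\varepsilon^{55}$. Scan all offers of $\mathcal G_2$ in order of salary. Start a new *group* whenever the next offer would bring the current group's total probability above $\delta$. Each group is a single offer or has total probability at most $\delta$, and there are at most $2W/\delta+1$ groups.

Obtain $\mathcal G_3$ by raising each salary to the largest salary in its group. This game is weaker than $\mathcal G_2$.

A raised salary hurts only when the payoff from continuing drops between the old salary and the new one. That payoff is monotone and bounded, so its drops have bounded sum. Each affected group is hit with probability at most $\delta$. The proof must also account for the way the continuation payoff changes as candidates and time are used up.

**Lemma 9.** $\mathsf{opt}(\mathcal G_3,(1+2\varepsilon)t)\ge\mathsf{opt}(\mathcal G_2,(1+\varepsilon)t)-O(\varepsilon)$.

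*Proof.* Let $V_k$ and $\bar V_k$ be the optimal payoffs in $\mathcal G_2$ and $\mathcal G_3$ when the policy must stop after $k$ further hires. Both are monotone in the state. Faking all offers to a set $Q$ shows that

$$
V_k(S\setminus Q,b,\tau)\ge V_k(S,b,\tau)-w(Q)/\varepsilon.\tag{4}
$$

Put $\Delta=\varepsilon^9t$. We prove by induction on $k$ that

$$
\bar V_k(S,b,\tau+k\Delta)\ge V_k(S,b,\tau)-2k\varepsilon^9\qquad\text{whenever }\tau+k\Delta\le2t.\tag{5}
$$

The lemma follows from the case $k=K$ and (3). For $k=0$, both sides equal $\Psi$.

For $k\ge1$, take an optimal deterministic policy for $V_k(S,b,\tau)$. Number by $1,\dots,m$ the offers it makes as long as everyone rejects. Let $s_j$ and $\bar s_j$ be the original and raised salaries of offer $j$, and let $S_j$ be the set remaining after it. Let $h_j$ be the probability that offer $j$ is the first accepted. This is at most its acceptance probability.

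In $\mathcal G_3$, make the same offers, and continue optimally after the first acceptance. If $\bar s_j>b$, fake offer $j$, and stop if it is accepted. The faked offers satisfy $s_j\le b<\bar s_j$, so they all lie in one group, which is not a singleton. They account for a loss of at most $\delta(1/\varepsilon+6)$. Nothing is lost when everyone rejects. By induction, the remaining loss is at most $2(k-1)\varepsilon^9$ plus

$$
\sum_{j:\,\bar s_j\le b}h_j\Big[V_{k-1}(S_j,\,b-s_j,\,\tau-j)-V_{k-1}(S_j,\,b-\bar s_j,\,\tau-j+\Delta)\Big].\tag{6}
$$

Cut $1,\dots,m$ greedily into segments. A segment starting at $\ell$ contains each subsequent $j$ for as long as $j-\ell\le\Delta$ and $w(S_\ell\setminus S_j)\le\varepsilon^{10}$. The number of segments is at most

$$
1+2t/\Delta+W/\varepsilon^{10}\le2\varepsilon^{-45}.
$$

For the segment starting at $\ell$, define $F(s)=V_{k-1}(S_\ell,\,b-s,\,\tau-\ell)$ on $[0,b]$. This function is nonincreasing, with values in $[0,6]$. For $j$ in the segment, the first term in the bracket of (6) is at most $F(s_j)$, by monotonicity. The second is at least $F(\bar s_j)-\varepsilon^9$, by (4) and $\tau-j+\Delta\ge\tau-\ell$.

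Now sum $h_j[F(s_j)-F(\bar s_j)]$ over the segment. Singleton groups contribute nothing. Any other group contributes at most $\delta$ times the drop of $F$ across its salary range. These ranges have disjoint interiors, so the sum is at most $6\delta$.

Thus (6) is at most $\varepsilon^9+12\delta\varepsilon^{-45}=\varepsilon^9+12\varepsilon^{10}$. Adding $\delta(1/\varepsilon+6)$ gives at most $2\varepsilon^9$, which proves (5). ∎

### 4.4 Bundling candidates

The *label* of an offer in $\mathcal G_3$ is its pair (value, salary). There are at most $G:=\varepsilon^{-93}$ labels. By using stand-ins, we need keep only each candidate's most probable offer with a given label $g$. Let $p_{i,g}$ be its probability, or 0 if there is none.

Candidates with no offers stay in $S$ throughout, and we ignore them here. All others have $w_i\ge\varepsilon^2/(2t)$. Let $\xi=\varepsilon^{37}$. The *type* of candidate $i$ has two parts:

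- its *profile*, consisting of the numbers $p_{i,g}/w_i$ and $u_i(\nu)/w_i$ for all labels $g$ and all $\nu\in\mathcal N$, rounded down to multiples of $\xi$;
- its *scale*, which is "large" if $w_i\ge W/(\varepsilon t)$, and $\lfloor\log_{1+\varepsilon}w_i\rfloor$ otherwise.

Write $q_{\kappa,g}$ and $q_{\kappa,\nu}$ for the profile of type $\kappa$, so that $\sum_gq_{\kappa,g}\le1$. There are at most $\varepsilon^{-2}$ scales, and hence at most $\Theta:=\varepsilon^{-2}(1+1/\xi)^{G+|\mathcal N|}$ types. In knapsack hiring every profile is a unit vector, and we take $\Theta:=\varepsilon^{-2}G$ instead.

Set $\beta=\varepsilon^{50}/(\Theta G)$. Call a candidate *light* if $w_i\le\beta$, and *heavy* otherwise. Split the light candidates of each type greedily into *bundles* of weight in $[\beta,2\beta)$. A remainder of weight below $\beta$ is never approached.

In $\mathcal G_4$, a policy makes offers to heavy candidates and to whole bundles. A bundle $Z$ of type $\kappa$ can be offered any label $g$ with $q_{\kappa,g}>0$. This takes time $|Z|$ and removes $Z$ from $S$. It produces one hire with label $g$ with probability

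$$
1-\prod_{i\in Z}(1-p_{i,g})\ \ge\ 1-e^{-q_{\kappa,g}w(Z)}.\tag{7}
$$

To simulate this in $\mathcal G_3$, approach the members in turn until one accepts. So $\mathcal G_4$ is weaker than $\mathcal G_3$. It has at most $N:=W/\beta$ heavy candidates and bundles.

**Lemma 10.** $\mathsf{opt}(\mathcal G_4,(1+6\varepsilon)t)\ge\mathsf{opt}(\mathcal G_3,(1+2\varepsilon)t)-O(\varepsilon)$.

*Proof.* For each light candidate $i$ of type $\kappa$, lower $p_{i,g}$ to $1-e^{-q_{\kappa,g}w_i}$. The decrease is at most $(\xi+\beta)w_i$, so using stand-ins costs at most $(\xi+\beta)W/\varepsilon\le2\varepsilon$. By (3), the resulting game has a policy $\pi$ with at most $K$ hires whose payoff is within $O(\varepsilon)$ of $\mathsf{opt}(\mathcal G_3,(1+2\varepsilon)t)$.

Generate its answers as follows. For each pair $(\kappa,g)$, take an independent Poisson process of rate $q_{\kappa,g}$ on $[0,\infty)$, called a *stream*. When $\pi$ offers $g$ to a light candidate $i$ of type $\kappa$, it *reads* the next interval of length $w_i$ in that stream. The offer is accepted exactly when the interval contains a point.

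*The simulation.* Our policy for $\mathcal G_4$ copies the offers to heavy candidates and maintains an *exposed* prefix of each stream. Suppose $\pi$ needs to read beyond the exposed prefix of $(\kappa,g)$. We offer $g$ to an unused bundle $Z$ of type $\kappa$, using it as a stand-in for an offer whose probability is the right side of (7). We then expose the next interval of length $w(Z)$. Its points are sampled conditionally on there being at least one, or none, according to the answer. We repeat this until $\pi$'s interval is covered.

If type $\kappa$ has no bundle left, we expose exactly what $\pi$ needs using our own coins. Any offer that does not fit the real budget is faked, and its bundle counts as used. The streams so generated have the correct law.

Let $w(\kappa)$ be the total weight of the light candidates of type $\kappa$. At the end, let $r_{\kappa,g}$ be the length read and $e_{\kappa,g}$ the length exposed through bundles. Then

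$$
\sum_gr_{\kappa,g}\le w(\kappa)\qquad\text{and}\qquad e_{\kappa,g}\le r_{\kappa,g}+2\beta.\tag{8}
$$

If type $\kappa$ ran out of bundles, then $\sum_ge_{\kappa,g}\ge w(\kappa)-\beta$. The length exposed by our own coins in its streams is then

$$
\sum_g(r_{\kappa,g}-e_{\kappa,g})^+=\sum_g(r_{\kappa,g}-e_{\kappa,g})+\sum_g(e_{\kappa,g}-r_{\kappa,g})^+\le3\beta G.
$$

*Hires.* Consider three bad events.

1. Some stream has a point within $2\beta$ after its last read position. The unread parts are fresh Poisson processes, so this has probability at most $2\beta\Theta G$.
2. Some interval exposed by our own coins contains a point. These intervals are chosen before their contents are seen, so this has probability at most $3\beta\Theta G$.
3. Some stream $(\kappa,g)$ has two points within distance $2\beta$ in $[0,w(\kappa)+2\beta]$. The expected number of such pairs is at most $\sum_\kappa2\beta(w(\kappa)+2\beta)\le4\beta W$.

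Together they have probability $O(\varepsilon^{15})$. The payoff of $\pi$ never exceeds $K/\varepsilon+4\le2\varepsilon^{-9}$, so they cost $O(\varepsilon)$.

Outside these events, the points give a label-preserving bijection between accepted bundles and $\pi$'s light hires. The salaries of all our accepted offers therefore sum to what $\pi$ spends, which is at most $B$. So none of them was faked for lack of budget. We earn the same value as $\pi$ and finish with the same budget.

*Time.* At most $\varepsilon t$ candidates have large scale. Within any other type, weights differ by a factor of at most $1+\varepsilon$ and are at least $\varepsilon^2/(2t)$. By (8), the time we spend on that type's bundles is at most $1+\varepsilon$ times the time $\pi$ spends on its light candidates, plus $4\beta Gt/\varepsilon^2$. On every run, our total time thus exceeds that of $\pi$ by at most

$$
\varepsilon t+2\varepsilon t+4\beta G\Theta t/\varepsilon^2\le4\varepsilon t.
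$$

So the simulation meets its horizon and leaves at least as much time as $\pi$.

*Bonus.* Fix $\nu\in\mathcal N$. The light candidates of type $\kappa$ that we remove have total $u_i(\nu)$ at most $(q_{\kappa,\nu}+\xi)\sum_ge_{\kappa,g}$. Those that $\pi$ removes have total at least $q_{\kappa,\nu}\sum_gr_{\kappa,g}$. By (8), the difference summed over types is at most $\xi W+2\beta G\Theta\le\varepsilon$. Outside the bad events, every $D_\nu$, and hence $\Psi$, is therefore at most $\varepsilon$ below its value for $\pi$. ∎

### 4.5 The approximation scheme

> **Procedure 2: BudgetedHiring($I,\varepsilon$)**
> 1. Normalize the values and compute the prices $\mathcal N$.
> 2. Construct $\mathcal G_1,\mathcal G_2,\mathcal G_3$ and $\mathcal G_4$.
> 3. Solve $\mathcal G_4$ with horizon $(1+6\varepsilon)t$ by dynamic programming.
> 4. Convert the solution to a policy $\pi$ for $\mathcal G_0$.
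> 5. Apply Lemma 2 to TwoPhase($\pi$).

*Proof of Theorem 1.* By Lemmas 5 and 7–10, the value $P$ found in step 3 is at least $\mathsf{opt}-O(\varepsilon)$. Step 4 loses nothing, since each game is weaker than the previous one. Lemma 6 gives a policy that respects the budget, makes at most $(1+7\varepsilon)t$ offers, and earns $P-O(\varepsilon)$. Lemma 2 restores the deadline at a further loss of $O(\varepsilon)$. This also shows that $P\le\mathsf{opt}+O(\varepsilon)$. Since $\mathsf{opt}\ge1/32$, rescaling $\varepsilon$ gives both multiplicative guarantees.

In step 3, each heavy candidate or bundle is unused, has rejected, or has accepted one of $G$ labels. This information determines the state and its bonus, so there are at most $(G+2)^N$ states. All other steps take time polynomial in $|I|$ and $N$, and all numbers computed are rationals of length polynomial in $|I|$ and $N$. The Poisson processes occur only in the analysis. Finally, $N=\varepsilon^{-85}\Theta G$, which is $\mathrm{poly}(1/\varepsilon)$ for knapsack hiring and $2^{\mathrm{poly}(1/\varepsilon)}$ for general menus. ∎

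## 5 A Lower Bound for Two Budgets

Lemma 9 uses the fact that salaries are linearly ordered. Suppose instead that each offer draws on two budgets, such as salary and equipment.

**Theorem 11.** *There is $\varepsilon_0>0$ such that, with menus and two budgets, it is NP-hard to approximate $\mathsf{opt}$ within a factor $1\pm\varepsilon_0$. This holds with unit values, at most four offers per menu, and $t=n$.*

*Proof.* The size $c$ of a minimum vertex cover in a cubic graph is NP-hard to approximate within some constant factor (Alimonti and Kann, 2000). Let the graph have $r$ vertices, so that $c\ge r/2$.

Following Karp (1972), form a digraph with an arc $v^-\to v^+$ for each vertex $v$, and arcs $u^+\to v^-$ and $v^+\to u^-$ for each edge $uv$. It has $m=2r$ vertices and $4r$ arcs, with in-degrees and out-degrees at most 3. In a feedback arc set, any arc entering $v^-$ can be replaced by $v^-\to v^+$. A set of arcs of the latter form meets every cycle exactly when it corresponds to a vertex cover. So the largest number of forward arcs in a vertex ordering is $L=4r-c$.

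Number the vertices $1,\dots,m$ and make them candidates. Set the budgets to $(2m,2m)$, and fix a small constant $\alpha>0$. Every offer has value 1.

- Candidate $i$ has an *opening* offer with cost $(m+i,\,m-i)$ and probability $\alpha/m$.
- For each arc $i\to j$, candidate $j$ has a *follow-up* offer with cost $(m-i,\,m+i)$ and probability $\alpha$.
- One extra candidate has cost $(2m,2m)$ and probability 1.

Two hires fit only if they are the opening offer of some $i$ and a follow-up for an arc leaving $i$. Three never fit. Given an ordering, let $d_i$ be the number of forward arcs leaving $i$.

For a lower bound, make the opening offers in the best order. When some $i$ accepts, try its $d_i$ available follow-ups until one is accepted. If no opening offer is accepted, hire the extra candidate. Candidate $i$ is the first hire with probability at least $(1-\alpha)\alpha/m$, and a second hire then occurs with probability at least $d_i\alpha(1-\alpha)^2$.

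For an upper bound, take any deterministic policy. Its value is at most $1+\Pr[\text{two hires}]$. Order the vertices as it approaches them while everyone rejects, with the others placed last. If the first hire is a follow-up, a second occurs with probability at most $\alpha/m$. The first hire is the opening offer of $i$ with probability at most $\alpha/m$, and a second then occurs with probability at most $\alpha d_i$. Hence

$$
1+(1-\alpha)^3\frac{\alpha^2L}{m}\ \le\ \mathsf{opt}\ \le\ 1+\frac{\alpha^2L}{m}+\frac{\alpha}{m}.
$$

An estimate of $\mathsf{opt}$ within $1\pm\alpha^3$ therefore determines $c=4r-L$ to additive error $O(\alpha r+1/\alpha)$. For $r\ge\alpha^{-2}$ this is relative error $O(\alpha)$, and smaller graphs can be solved exactly. Choose $\alpha$ small enough and let $\varepsilon_0=\alpha^3$. ∎

## 6 Conclusions

With one hard budget, sequential hiring can be approximated to any fixed accuracy in polynomial time, even when the firm chooses the terms of each offer. Hires of small value can wait until the end, and the other hires need only a constant number of salary levels.

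The powers of $1/\varepsilon$ in our analysis are far too large for practical use. The result does not cover parallel offers under a budget, or stochastic knapsack with arbitrary size distributions. We also leave open whether two budgets admit an approximation scheme when every menu has a single offer.

## A Appendix: Deferred Proof

*Proof of Lemma 3.* For any policy, let $y_a$ be the probability that it makes offer $a$. Its expected value is $\sum p_av_ay_a$ and its expected spending is $\sum p_as_ay_a$. With $t$ offers, $y$ is feasible for the normalized program. With $2t$ offers, $y/2$ is feasible. This proves both upper bounds.

For the lower bound, take an optimal $y$. Call an offer cheap if $s_a\le B/2$, and expensive otherwise. One of the two kinds contributes at least $1/2$ to the objective. Independently for each candidate, select at most one offer of that kind, choosing $a$ with probability $y_a/4$. Make the selected offers in a fixed order whenever time and budget allow.

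Fix a selected offer. By Markov's inequality, the other candidates have at least $t$ selected offers with probability at most $1/4$. In the cheap case, their selected offers that would be accepted cost more than $B/2$ with probability at most $1/2$. In the expensive case $\sum p_ay_a\le2$, so one of their selected offers would be accepted with probability at most $1/2$.

In either case, the fixed offer is made with probability at least $1/4$, independently of its answer. Hence $\mathsf{opt}\ge\frac12\cdot\frac14\cdot\frac14=\frac1{32}$. ∎
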